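# Polylogarithmic asymptotic regularity of a multistep hybrid extragradient algorithm with a common variable step size

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we examine the multistep hybrid extragradient algorithm of Ceng, Latif, Ansari and Yao for hierarchical variational inequalities. When the inner step sizes vary slowly, their theorem gives $\|x_{n+1}-x_n\|=o(\lambda_n)$, where $\lambda_n$ is the steepest-descent weight. We remove slow variation and let all inner steps share an arbitrary step size $r_n\in[1-h,1+h]$, inside the usual admissible range. We assume that $\lambda_n\to0$ and that $1/\lambda_n$ has bounded increments. For nonlinear data, we prove a dimension-free bound of order $(\log(1/\lambda_n))^{-\sigma}$ with $\sigma>0$. An infinite-dimensional linear example with two inner steps shows that the best exponent is $\log_2(1/h)+O(1)$. In particular, no polynomial rate holds for any $h>0$, even if $r_n\to1$. We also show that, for a common step size, the original variation hypothesis can be weakened by a factor $\lambda_n$.

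## 1 Introduction and formulations

### 1.1 Forward–backward sweeps

Let $H$ be a real Hilbert space, let $R$ be maximal monotone, and put $J_{R,r}=(I+rR)^{-1}$. A mapping $B$ is $\zeta$-inverse-strongly monotone ($\zeta$-ism) if
$$\langle Bx-By,x-y\rangle\ge\zeta\|Bx-By\|^2$$
for all $x,y$. The fixed points of the forward–backward step $J_{R,r}(I-rB)$ are the zeros of $R+B$. We call a composition of such steps a *sweep*.

Ceng et al. [1] combine generalized mixed equilibrium problems (GMEPs), variational inclusions, a general system of variational inequalities (GSVI) and a fixed point problem on a closed convex set $C$. Their inner loop is a sweep:

- The resolvent of a mixed equilibrium problem $(\Theta,\varphi)$ is $J_{R,r}$, where, for $x\in C\cap\operatorname{dom}\varphi$,
$$Rx=\{u:\Theta(x,y)+\varphi(y)-\varphi(x)\ge\langle u,y-x\rangle\ \ \forall y\in C\}.$$
- The GSVI mapping $G$ corresponds to $R=N_C$, $B=I-G$ and $r=1$.
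- The relaxed step for a strict pseudocontraction $T$ corresponds to $R=N_C$ and $B=I-T$.

By Kirszbraun's theorem, we may assume that ism mappings are defined on all of $H$.

### 1.2 Hierarchical variational inequalities

Let $\Omega\ne\emptyset$ be the common solution set. On $H$, let $F$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, $S$ nonexpansive, and $V$ a contraction. Fix
$$0<\mu<2\eta/\kappa^2,\qquad 0<\gamma<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.$$
The hierarchical problem asks for the unique $x^*\in\Omega$ with
$$\langle(\mu F-\gamma S)x^*,p-x^*\rangle\ge0\qquad\forall p\in\Omega.\tag{1.1}$$
The algorithm of [1] forms a Mann average $y_n$ of $x_n$ and its image under a sweep, and sets
$$x_{n+1}=\lambda_n\gamma S_nx_n+(I-\lambda_n\mu F)y_n,\qquad S_n=\alpha_nV+(1-\alpha_n)S,\tag{1.2}$$
where $\lambda_n,\alpha_n\in(0,1]$. Conditions (i) and (ii) of [1, Theorem 3.1] include
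$$\lambda_n\to0,\quad \alpha_n=O(\lambda_n),\quad \Big|1-\frac{\alpha_{n-1}}{\alpha_n}\Big|=o(\lambda_n),\quad \Big|1-\frac{\lambda_{n-1}}{\lambda_n}\Big|=o(\alpha_n).\tag{1.3}$$
Conditions (iii) and (iv) require the increments of the Mann parameters and of the inner step sizes to be $o(\lambda_n\alpha_n)$. The theorem then gives $x_n\to x^*$ and
$$\|x_{n+1}-x_n\|=o(\alpha_n).\tag{1.4}$$

### 1.3 Rates of asymptotic regularity

For a single nonexpansive mapping, Sabach and Shtern [2] obtained the rate $O(1/n)$ for the viscosity method, and Lieder [3] found the tight constant for Halpern's iteration. Cheval [4] and Cheval and Leuştean [5] obtained such rates for variable step sizes with summable increments.

Variation conditions are known to be unnecessary for the strong convergence of related schemes [6]. Dinis and Pinto [7] gave metastability bounds for alternating resolvents, and sharp thresholds for vanishing resolvent parameters appear in [8]. These works do not determine the rate of a sweep whose step size keeps oscillating.

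### 1.4 Problem to be considered

**Problem 1.1** Suppose that all steps of the $n$th sweep use one step size $r_n$, which varies freely in an interval.† What is the best replacement for (1.4)?

† Proportional step sizes reduce to this case by rescaling the operators.

We show that the answer is polylogarithmic, and we determine the exponent up to an additive constant. Our counterexample is a literal instance of [1, Algorithm 3.1]. Our upper bound needs a common step size, so a nontrivial GSVI step, whose size is fixed in [1], must be relaxed along with the others.

The example uses pulse compression with Golay–Rudin–Shapiro signs [9, 10]. The step size modulates a signal of duration $M$, and a linear filter compresses it to duration about $\sqrt M$, losing a factor of order $h$. This is repeated about $\log_2\log_2(1/\lambda_n)$ times. The filters carry storage-function norms in the sense of Willems [11]. We represent the Mann iterates by Bernoulli trials, in the spirit of [12].

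The upper bound shows that nonlinear data cannot do essentially worse. It combines the doubling of the time variable from semigroup theory [13] with Widman's hole-filling device [14].

## 2 Preliminaries

Most of our results need only the condition
$$\lambda_n\to0,\qquad |1/\lambda_{n+1}-1/\lambda_n|\le\Lambda\quad\text{for some }\Lambda\ge1\text{ and all }n.\tag{L}$$
It follows from (1.3), and it also allows $\lambda_n=2/(n+2)$.

**Remark 2.1** Condition (L) implies $\sum\lambda_n=\infty$. Put $c_0=1/(16\Lambda)$. For large $n$, the *window*
$$\mathcal W_n=\{k\in\mathbb Z:n-c_0/\lambda_n\le k\le n\}$$
consists of nonnegative integers, and $\lambda_n/2\le\lambda_k\le2\lambda_n$ on it.

We use three known facts.

**Lemma 2.1** ([1, Lemma 2.11]) For $\lambda\in(0,1]$, the mapping $I-\lambda\mu F$ is $(1-\lambda\tau)$-Lipschitzian.

**Lemma 2.2** (cf. [1, Lemma 2.12]) Let $s_n\ge0$, $t_n\in[0,1]$ and $\sum t_n=\infty$. If $s_{n+1}\le(1-t_n)s_n+t_nq_n$, then $\limsup s_n\le\max\{0,\limsup q_n\}$.

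**Lemma 2.3** ([9, 10]) If $N$ is a power of $2$, there are signs $\varepsilon_0,\dots,\varepsilon_{N-1}$ such that $|\sum_i\varepsilon_iz^i|\le\sqrt{2N}$ for $|z|=1$.

Now let $R_1,\dots,R_m$ be maximal monotone and let $B_1,\dots,B_m$ be $\zeta$-ism. Fix $[r_-,r_+]\subset(0,2\zeta)$ and $\beta_+<1$. Unless stated otherwise, $c$ and $K$ denote positive constants depending only on $m,\zeta,r_\pm,\beta_+$.

For $x\in H$, $r\in[r_-,r_+]$ and $\beta\in[0,\beta_+]$, put
$$x^0=x,\qquad x^j=J_{R_j,r}(I-rB_j)x^{j-1},\qquad a^j=(x^{j-1}-x^j)/r,$$
$$a=(a^1,\dots,a^m)\in H^m,\qquad v=\sum_ja^j,\qquad\theta=(1-\beta)r,\qquad\bar x=x-\tfrac12\theta v.$$
Thus $\beta x+(1-\beta)x^m=x-\theta v$.

**Lemma 2.4** Let primes refer to a second triple $(x',r',\beta')$. Write $\delta x=x-x'$, and similarly for the other quantities, and put $\Delta=|r-r'|+|\beta-\beta'|$. Then
$$\langle\delta v,\delta x\rangle\ge\tfrac r2\|\delta v\|^2+c\|\delta a\|^2-K\Delta^2\|a'\|^2,\tag{2.1}$$
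$$\langle\delta v,\delta\bar x\rangle\ge c\|\delta a\|^2-K\Delta^2\|a'\|^2.\tag{2.2}$$

*Proof* Put $b^j=B_jx^{j-1}$ and
$$d^j=\delta x^{j-1}-\delta x^j=r\,\delta a^j+(r-r')a'^j.$$
Since $a^j-b^j\in R_jx^j$, we have
$$\langle\delta a^j,\delta x^j\rangle\ge\langle\delta b^j,\delta x^{j-1}-d^j\rangle\ge\zeta\|\delta b^j\|^2-\langle\delta b^j,d^j\rangle\ge-\frac{\|d^j\|^2}{4\zeta}.$$
Insert $\delta x^j=\delta x-\sum_{i\le j}d^i$, sum over $j$, and use
$$2\sum_{i\le j}\langle\delta a^j,\delta a^i\rangle=\|\delta v\|^2+\|\delta a\|^2.$$
This gives
$$\langle\delta v,\delta x\rangle\ge\frac r2\|\delta v\|^2+\frac r2\Big(1-\frac r{2\zeta}\Big)\|\delta a\|^2-K\Delta\|a'\|\|\delta a\|-K\Delta^2\|a'\|^2.$$
Young's inequality yields (2.1). Since $\theta\le r$ and
$$\delta\bar x=\delta x-\tfrac12\theta\,\delta v-\tfrac12(\theta-\theta')v',$$
a second use of Young's inequality yields (2.2). ∎

## 3 Algorithms, convergence rates and lower bounds

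**Algorithm 3.1** Assume that $\Omega=\bigcap_j(R_j+B_j)^{-1}(0)\ne\emptyset$. Given $x_0\in H$, $r_n\in[r_-,r_+]$ and $\beta_n\in[0,\beta_+]$, let
$$y_n=\beta_nx_n+(1-\beta_n)J_{R_m,r_n}(I-r_nB_m)\cdots J_{R_1,r_n}(I-r_nB_1)x_n,$$
and define $x_{n+1}$ by (1.2).

Let $a_n,v_n,\theta_n$ be the quantities of Section 2 for $(x_n,r_n,\beta_n)$. The residual $\rho_n=\|a_n\|$ measures all displacements inside the $n$th sweep.

**Theorem 3.1** *Assume (L) and let $p\in\Omega$. Then there is $D>0$ such that*
$$\|x_n-p\|\le D,\qquad\|x_{n+1}-y_n\|\le D\lambda_n\qquad\text{for all }n.\tag{3.1}$$
*Moreover:*

(a) *Let $h>0$ satisfy $|r_n-r_k|+|\beta_n-\beta_k|\le2h$ for all $n,k$. Then, for $n\ge n_1$,*
$$\rho_n+\|x_{n+1}-x_n\|\le K_hD\Big(\log_2\frac1{\lambda_n}\Big)^{-\frac12\log_2(1+c/h^2)}.$$
*Here $c>0$ depends only on $m,\zeta,r_\pm,\beta_+$. The constant $K_h$ depends also on $h$, and $n_1$ also on $\{\lambda_n\}$.*

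(b) *If $\alpha_n\to0$, then $x_n$ converges strongly to the solution of (1.1).*

(c) *If (1.3) holds and $|r_n-r_{n-1}|+|\beta_n-\beta_{n-1}|=o(\alpha_n)$, then (1.4) holds.*

*Proof* Put $\chi=\tau-\gamma$. We proceed in five steps.

**Step 1.** We prove (3.1) and an energy estimate.

Taking $x'=p$ in (2.2), so that $a'=0$, gives
$$\|y_n-p\|^2\le\|x_n-p\|^2-c\rho_n^2.$$
By Lemma 2.1,
$$\|x_{n+1}-p\|\le(1-\chi\lambda_n)\|x_n-p\|+\lambda_n\|\gamma S_np-\mu Fp\|.$$
Hence $x_n$, $y_n$ and $f_n:=\mu Fy_n-\gamma S_nx_n$ are bounded. Since $x_{n+1}=y_n-\lambda_nf_n$, this proves (3.1). Consequently,
$$\rho_n\le KD,\qquad c\rho_n^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+2D^2\lambda_n.\tag{3.2}$$

**Step 2.** We compare the energy on two time scales.

By homogeneity, assume in Steps 2 and 3 that $D=1$. Fix a large $n$ and write $\lambda=\lambda_n$. Define nodes by $s_{n+1}=0$ and $s_{k+1}-s_k=\theta_k$, and put $I_k=[s_k,s_{k+1})$. Let $x(s)$ be piecewise affine with $x(s_k)=x_k$. On $I_k$, put $v(s)=v_k$ and $\rho(s)=\rho_k$. Define
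$$\mathcal E(L)=\int_{-L}^0\rho(s)^2\,ds.$$
On $[-\lambda^{-1/2},0]$, Remark 2.1 and (3.1) give $\dot x=-v+O(\lambda)$. Summing (3.2) gives $\mathcal E(\lambda^{-1/2})\le K$.

Put $L_0=\max\{1,r_+\}$, and let $L_0\le L\le Q\le M/4$ and $3M\le\lambda^{-1/2}$. We claim that
$$\mathcal E(L)\le K_0\Big(\frac LQ+\frac{Q^2}M\Big)\mathcal E(3M)+K_0h^2\big(\mathcal E(3M)-\mathcal E(L)\big)+K_0\lambda M,\tag{3.3}$$
where $K_0$ depends only on $m,\zeta,r_\pm,\beta_+$.

There are at least $cM/Q$ disjoint intervals $[s-2Q,s]$ whose right endpoints are nodes in $[-2M,-M]$. One of them, with right endpoint $s_*$, carries energy at most $K(Q/M)\mathcal E(3M)$. By Cauchy–Schwarz,
$$\|x(s_*)-x(s_*-q)\|^2\le K\frac{Q^2}M\mathcal E(3M)+KQ^2\lambda^2,\qquad Q\le q\le2Q.$$
Define
$$g(s,t)=\langle v(s)-v(t),x(s)-x(t)\rangle,\qquad\mathcal R=\{(s,t):s_*\le s\le0,\ Q\le s-t\le2Q\}.$$
We have
$$\frac{d}{ds}\,\frac12\|x(s)-x(s-q)\|^2=-g(s,s-q)+O(\lambda).$$
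Integrating in $s$ and $q$, we obtain
$$\frac1Q\iint_{\mathcal R}g\le K\frac{Q^2}M\mathcal E(3M)+K\lambda M.\tag{3.4}$$

For a lower estimate, consider a cell $I_k\times I_l$. The mean of $g$ on it is $\langle v_k-v_l,\bar x_k-\bar x_l\rangle+O(\lambda)$. By (2.2), this is at least
$$c(\rho_k-\rho_l)^2-Kh^2\rho_l^2-K\lambda.$$
On the same cell, $g$ differs from its mean by at most $K(\rho_k^2+\rho_l^2+\lambda)$.

Since $s_*$ and $0$ are nodes, only the two slanted sides of $\mathcal R$ cut cells. Each index occurs in at most $K$ cut cells, and all these cells lie in $[-3M,0]^2$. Therefore
$$\iint_{\mathcal R}g\ge\iint_{\mathcal R}\big[c(\rho(s)-\rho(t))^2-Kh^2\rho(t)^2\big]-K\mathcal E(3M)-K\lambda MQ.\tag{3.5}$$
Restricting to $s\ge-L$ and using $(\rho(s)-\rho(t))^2\ge\frac12\rho(s)^2-\rho(t)^2$, we find
$$\iint_{\mathcal R}(\rho(s)-\rho(t))^2\ge\frac Q2\mathcal E(L)-L\,\mathcal E(3M).$$
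Also $t\le-Q\le-L$ throughout $\mathcal R$, so
$$\iint_{\mathcal R}\rho(t)^2\le Q\big(\mathcal E(3M)-\mathcal E(L)\big).$$
Together with (3.4) and (3.5), these estimates prove (3.3).

**Step 3.** We prove (a).

Choose $\vartheta\in(0,1/2]$, depending on $h$, so small that
$$\frac{K_0h^2+2K_0\vartheta}{1+K_0h^2}\le q_h:=\Big(1+\frac1{2K_0h^2}\Big)^{-1}.$$
Apply (3.3) with $Q=L/\vartheta$ and $M=L^2/\vartheta^3$, and move $K_0h^2\mathcal E(L)$ to the left. With $L_{i+1}=3L_i^2/\vartheta^3$, this gives
$$\mathcal E(L_i)\le q_h\mathcal E(L_{i+1})+K_0\sqrt\lambda\qquad\text{whenever }L_{i+1}\le\lambda^{-1/2}.$$
Since $L_i\le(3L_0/\vartheta^3)^{2^i}$, we can iterate at least $\log_2\log_2(1/\lambda)-K_h$ times. Hence
$$\theta_n\rho_n^2\le\mathcal E(L_0)\le K_h\big(\log_2(1/\lambda)\big)^{-\log_2(1/q_h)}+K_h\sqrt\lambda.$$
Since $\|x_{n+1}-x_n\|\le K\rho_n+\lambda$, assertion (a) follows.

**Step 4.** We prove (b).

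The parameters lie in compact intervals, so (a) applies with some $h$. Thus $\rho_n\to0$, $x_n^j-x_n\to0$, and
$$(R_j+B_j)x_n^j\ni a_n^j-B_jx_n^{j-1}+B_jx_n^j\to0.$$
Each $R_j+B_j$ is maximal monotone, so all weak cluster points of $\{x_n\}$ lie in $\Omega$. By Lemma 2.1,
$$\|x_{n+1}-x^*\|^2\le(1-\chi\lambda_n)\|x_n-x^*\|^2+2\lambda_n\langle\gamma S_nx^*-\mu Fx^*,x_{n+1}-x^*\rangle.$$
By (1.1) and $\alpha_n\to0$, the inner product has nonpositive upper limit. Lemma 2.2 gives $x_n\to x^*$.

**Step 5.** We prove (c). In this step, constants may depend on the data.

Put $u_n=(x_{n+1}-x_n)/\theta_n$ and
$$z=x_n-x_{n-1}-\theta_{n-1}(v_n-v_{n-1}).$$
Inequality (2.1), with primes referring to index $n$, gives
$$\|z\|^2\le\|x_n-x_{n-1}\|^2+o(\alpha_n^2)\rho_n^2.$$
Direct substitution, using (1.3), shows that
$$y_n-y_{n-1}=z+o(\alpha_n),\qquad\theta_{n-1}u_n=z-\lambda_{n-1}(f_n-f_{n-1})+o(\lambda_n\alpha_n).$$
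Apply Lemma 2.1 to $y_{n-1}+z$ and $y_{n-1}$, and use that $S_{n-1}$ is nonexpansive. We obtain
$$\|u_n\|\le(1-\chi\lambda_{n-1})\big(\|u_{n-1}\|^2+o(\alpha_n^2)\rho_n^2\big)^{1/2}+o(\lambda_n\alpha_n).$$
By convexity of the square and (1.3), the numbers $e_n=\|u_n\|^2/\alpha_n^2$ eventually satisfy
$$e_n\le(1-\chi\lambda_n/2)e_{n-1}+o(1)(\rho_n^2+\lambda_n).$$
Fix $\epsilon>0$ and put $\tilde e_n=e_n+\epsilon\|x_{n+1}-p\|^2$. By (3.2), eventually
$$\tilde e_n\le(1-\chi\lambda_n/2)\tilde e_{n-1}+K\epsilon\lambda_n.$$
Lemma 2.2 gives $\limsup e_n\le2K\epsilon/\chi$. Letting $\epsilon\to0$ proves (c). ∎

For the lower bound, take $m=2$, $F=I$, $\mu=1$, $\gamma=\beta_n=1/2$ and $V=S\equiv2w$. Let $R_1=0$, and let $R_2$ be the normal cone of a subspace.

**Algorithm 3.2** Let $E$ be a closed subspace of $H$, let $w\in E$, and let $B_1,B_2$ be linear and $\zeta$-ism. Put $x_0=w$ and
$$x_{n+1}=\lambda_nw+\frac{1-\lambda_n}2\big(x_n+P_E(I-r_nB_2)(I-r_nB_1)x_n\big).$$

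Here $0\in\Omega$. This is also an instance of [1, Algorithm 3.1]: take $C=H$ and two GMEPs with zero bifunctions, mappings $B_1,B_2$, $\varphi_1=0$ and $\varphi_2$ the indicator of $E$, and let all remaining inner steps be identities.

**Theorem 3.2** *Assume (L), and let $\zeta\ge1$ and $0<h\le1/2$. There are data for Algorithm 3.2 in a separable Hilbert space, and step sizes $r_n\in\{1-h,1,1+h\}$, such that*
$$\limsup_{n\to\infty}\ \|x_{n+1}-x_n\|\Big(\log_2\frac1{\lambda_n}\Big)^{\log_2(2^{21}\zeta/h)}>0.$$

*Proof* Put $\omega=2^{-15}/\zeta$. We construct one block for each large integer $J$ and then take an orthogonal sum.

**Step 1.** We construct a chain of $J$ filters.

For $j\ge1$, put
$$N_j=2^{2^{j+1}-3},\qquad\ell_j=2^{j+10}N_j,\qquad M_j=2N_j\ell_j.$$
Then
$$\ell_1=2^{12},\qquad\ell_{j+1}=16N_j\ell_j=8M_j,\qquad\sum_{i<j}M_i\le\ell_j/4.\tag{3.6}$$
For $0\le i<N_j$, let $\varepsilon_{j,i}$ be the signs of Lemma 2.3, and put $d_{j,i}=(N_j+i)\ell_j$. On sequences $x=(x(1),x(2),\dots)\in\ell^2$, define
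$$Y_jx=\frac1{2\sqrt{N_j}}\sum_i\varepsilon_{j,i}\,x(d_{j,i}),\qquad |x|_j^2=\|x\|_{\ell^2}^2-\sum_{k\ge1}\big(Y_j[x(\cdot+k)]\big)^2.$$
By Lemma 2.3 and Parseval's identity, the subtracted sum is at most $\frac12\|x\|_{\ell^2}^2$. Thus $E_j=(\ell^2,|\cdot|_j)$ is a Hilbert space. Directly from the definition,
$$|(u,x(1),x(2),\dots)|_j^2=u^2+|x|_j^2-(Y_jx)^2.\tag{3.7}$$

Add a *sink* $E_0=\mathbb R$ and a *source* $E_{J+1}=\mathbb R$. Put
$$E^J=\bigoplus_{j=0}^{J+1}E_j,\qquad\nu=\frac{c_0\omega}{32M_J}.$$
On $E^J$, let $Y_j$ read the $E_j$-component for $1\le j\le J$, and let $Y_{J+1}$ be $\sqrt\nu$ times the source coordinate. We need three operators:

- $U:E^J\to E^J$ is zero on the sink, the right shift on each filter, and multiplication by $1-\nu$ on the source.
- $Y=(Y_1,\dots,Y_{J+1}):E^J\to\mathbb R^{J+1}$.
- $X:\mathbb R^{J+1}\to E^J$ writes $u_j$ into the first coordinate of $E_{j-1}$, with zeros elsewhere.

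By (3.7), $X$ is an isometry, and
$$X^*U=0,\qquad\|Ux\|^2+\|Yx\|^2\le\|x\|^2.\tag{3.8}$$

**Step 2.** We realize the chain by a sweep.

Put $A=\omega(I-U-\frac14XX^*+\frac\omega4XY)$. On $H^J=E^J\oplus\mathbb R^{J+1}$, define $Z(x,u)=X^*x+u$ and
$$B_1(x,u)=(Ax,\ \omega Yx-X^*Ax+37\omega u),\qquad B_2=\tfrac\omega4Z^*Z.$$
The operator $B_2$ is symmetric and positive, with norm at most $\omega/2$. Hence it is $\zeta$-ism.

For $B_1$, put $q=(\|x-Ux\|^2+\|Yx\|^2)^{1/2}$. From (3.8),
$$\langle x-Ux,x\rangle\ge q^2/2,\qquad\|X^*x\|=\|X^*(x-Ux)\|\le q.$$
Therefore $\langle Ax,x\rangle\ge\omega q^2/8$ and $\|Ax\|\le2\omega q$. It follows that
$$\langle B_1(x,u),(x,u)\rangle\ge\omega\Big(\frac{q^2}8-3q\|u\|+37\|u\|^2\Big)\ge\frac\omega{16}(q^2+\|u\|^2),$$
while $\|B_1(x,u)\|^2\le38^2\omega^2(q^2+\|u\|^2)$. Since $16\cdot38^2<2^{15}$, the operator $B_1$ is also $\zeta$-ism.

Identify $x\in E^J$ with $(x,0)$. Then $Z(I-rB_1)x=X^*x-r\omega Yx$, and so
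$$P_{E^J}(I-rB_2)(I-rB_1)x=(1-\omega r)x+\omega r\Big(U+\frac\omega4(r-1)XY\Big)x.\tag{3.9}$$
Thus $r-1$ controls the sign with which each filter feeds the next one.

**Step 3.** We choose the step sizes.

Let $n=n(J)$ be the first index with $\lambda_n\le8\nu$. The windows $\mathcal W_{n(J)}$ move to infinity with $J$. Keep an infinite set of large $J$ for which they are disjoint and Remark 2.1 applies.

Let $H,E,B_1,B_2$ be the orthogonal sums of the corresponding blocks. Put $w=\sum_J2^{-J}w^J$, where $w^J$ is the unit vector of the source in $E^J$. Outside the windows, put $r_k=1$.

Fix one retained $J$, and write
$$\pi_k=\frac{\omega r_k}2,\qquad g_k=\frac\omega4(r_k-1),\qquad t_k=\sum_{i=k}^{n-1}\pi_i.$$
For $k<n$ in $\mathcal W_n$, define $r_k$ by backward recursion, starting from $t_n=0$:
$$r_k=\begin{cases}1+h\varepsilon_{j,i},&\text{if }|t_{k+1}-d_{j,i}|<\ell_j/2\text{ for some }j\le J\text{ and }i,\\1,&\text{otherwise.}\end{cases}$$
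The intervals in this definition are disjoint by (3.6). We choose $r_n$ in Step 5, treating the blocks in increasing order of $J$.

Since $\pi_k\ge\omega/4$ and $c_0/\lambda_n\ge4M_J/\omega$, we have $t_k>M_J-1$ at the left end of the window.

**Step 4.** We bound the output $Y_1$ at time $n$ from below.

Define a random sequence in $E^J$ by $\xi_0=w^J$ and the following rules, with all choices independent. At time $k$, apply $U+g_kXY$ with probability $\pi_k$; call this a *tick*. Then replace the result by $w^J$ with probability $\lambda_k$; call this a *reset*. By (3.9), the $J$th block of $x_k$ is $2^{-J}\mathbb E\xi_k$.

Let $k(d)$ be the time of the $d$th last tick before $n$. For $\mathbf i=(i_1,\dots,i_J)$, put $d^{(j)}=d_{1,i_1}+\dots+d_{j,i_j}$. Tracing the coordinates backward through the shifts gives
$$Y_1\xi_n=\sqrt\nu\sum_{\mathbf i}z_{\mathbf i}\prod_{j=1}^J\frac{\varepsilon_{j,i_j}\,g_{k(d^{(j)})}}{2\sqrt{N_j}}.\tag{3.10}$$
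Here $z_{\mathbf i}\in[0,1]$ is the source coordinate just before the tick at time $k(d^{(J)})$. A term is omitted if that tick does not exist or is followed by a reset before time $n$. By (3.6), we always have
$$|Y_1\xi_n|\le\Gamma:=\sqrt\nu\prod_{j=1}^J\frac{\omega h\sqrt{N_j}}8=2^{-7}\sqrt{c_0\omega}\,\Big(\frac{\omega h}{32}\Big)^J.$$

Let $\mathcal N_k$ count the ticks at times $k,\dots,n-1$. It has mean $t_k$ and variance at most $t_k$. Let $\mathcal G$ be the event that no reset occurs in $\mathcal W_n\setminus\{n\}$ and that, for every $j\le J$,
$$|\mathcal N_k-t_k|<\ell_j/8\qquad\text{for all }k\in\mathcal W_n\text{ with }t_k\le M_j.$$
By Remark 2.1 and Kolmogorov's maximal inequality,
$$\mathbb P(\mathcal G^c)\le2c_0+\sum_{j\ge1}\frac{64M_j}{\ell_j^2}=2c_0+\sum_{j\ge1}2^{-j-3}\le\frac14.$$

Suppose that $\mathcal G$ occurs. By (3.6),
$$0\le d^{(j)}-d_{j,i_j}\le\ell_j/4,\qquad d^{(j)}\le M_j-3\ell_j/4.$$
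At the smallest $k\in\mathcal W_n$ with $t_k\le M_j$, we have $\mathcal N_k>M_j-1-\ell_j/8\ge d^{(j)}$. Hence $k=k(d^{(j)})$ exists, lies in the window, and satisfies $t_k\le M_j$. For this $k$,
$$|t_{k+1}-d_{j,i_j}|<1+\ell_j/8+\ell_j/4<\ell_j/2.$$
Thus $g_k=\omega h\varepsilon_{j,i_j}/4$, and every product in (3.10) is positive.

Let $z_k$ be the source coordinate of $\xi_k$. It does not increase between resets, so $Y_1\xi_n\ge\Gamma z_n$ on $\mathcal G$. Moreover,
$$1-\mathbb Ez_{k+1}\le(1-\lambda_k)(1-\mathbb Ez_k)+\nu.$$
Since $z_0=1$ and $\lambda_k>8\nu$ for $k<n$, induction gives $\mathbb Ez_n\ge7/8$. Consequently,
$$Y_1\mathbb E\xi_n\ge\Gamma\big(\mathbb Ez_n-2\mathbb P(\mathcal G^c)\big)\ge\tfrac38\Gamma.\tag{3.11}$$

**Step 5.** We produce a large step.

The sink coordinate $b_k$ of $\mathbb E\xi_k$ satisfies
$$b_{n+1}-b_n=-\big[1-(1-\lambda_n)(1-\pi_n)\big]b_n+(1-\lambda_n)\pi_ng_nY_1\mathbb E\xi_n.$$
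Choose $r_n=1\pm h$ so that $g_nb_n\le0$. The two terms then cannot cancel. By (3.11),
$$\|x_{n+1}-x_n\|\ge2^{-J}\cdot\frac12\cdot\frac\omega4\cdot\frac{\omega h}4\cdot\frac38\Gamma=c_1\Big(\frac{\omega h}{64}\Big)^{J+1},\tag{3.12}$$
where $c_1>0$ depends only on $\zeta$ and $\Lambda$. Finally, $1/\lambda_n\ge M_J\ge2^{2^{J+1}}$, so $J+1\le\log_2\log_2(1/\lambda_n)$. Substituting this in (3.12) completes the proof. ∎

Theorems 3.1(a) and 3.2 answer Problem 1.1. For $m>2$, we add identity steps to the example.

**Corollary 3.1** *Assume (L), and fix $m\ge2$, $\zeta\ge1$ and $\beta_n\equiv1/2$. For $0<h\le1/2$, let $\sigma(h)$ be the supremum of all $\sigma$ such that every run of Algorithm 3.1 with $|r_n-1|\le h$, in every Hilbert space, satisfies*
$$\|x_{n+1}-x_n\|=O\big((\log(1/\lambda_n))^{-\sigma}\big).$$
*Then, with $c=c(m,\zeta)>0$,*
$$0<\tfrac12\log_2(1+c/h^2)\le\sigma(h)\le\log_2(2^{21}\zeta/h).$$
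*In particular, $\sigma(h)=\log_2(1/h)+O(1)$.*

Convergence of the step sizes does not restore a polynomial rate.

**Corollary 3.2** *Assume (L). There is a run of Algorithm 3.2 with $\zeta=1$, $r_n\in[1/2,3/2]$ and $r_n\to1$ such that*
$$\limsup_{n\to\infty}\lambda_n^{-s}\|x_{n+1}-x_n\|=\infty\qquad\text{for every }s>0.$$

*Proof* Repeat the construction with $h=1/(2J)$ in the window of block $J$. Only the bound $|Y_1\xi_n|\le\Gamma$ needs attention, because earlier windows use larger values of $h$.

Let $n'$ be the first index after the earlier windows. A tick before $n'$ contributes to (3.10) only if no reset occurs at times $n',\dots,n-1$. By (L), $\log(\lambda_k/\lambda_{k+1})\le\Lambda\lambda_k$. Hence this event has probability at most $(\lambda_n/\lambda_{n'})^{1/\Lambda}$, and on it $|Y_1\xi_n|\le J^J\Gamma$.

Since $\lambda_n\le2^{-2^J}$, we can choose each successive $J$ so large that this probability is at most $J^{-J}/8$. Then (3.11) holds with $1/4$ in place of $3/8$. The resulting step is at least $e^{-O(J\log J)}$, whereas $\lambda_n^s\le2^{-s2^J}$. ∎

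**Remark 3.1** The order $\alpha_n$ in Theorem 3.1(c) cannot be enlarged when $\alpha_n=o(\lambda_n)$. Assume (1.3), and let $\Delta_n>0$ satisfy $\Delta_n/\alpha_n\to\infty$. In Algorithm 3.2, take $H=E=\ell^2$, $B_2=0$, $B_1=\operatorname{diag}(\nu_i)$ and $w=(2^{-i})$.

For each $i$, choose a window $\mathcal W_n$, disjoint from the earlier ones, on which $4^i\alpha_n\le\min\{\Delta_k,\lambda_n\}$ and $\alpha_k\le2\alpha_n$. Put $\nu_i=\lambda_n$ and $L=\lfloor c_0/\lambda_n\rfloor$. The $i$th coordinate, multiplied by $2^i$, obeys
$$\xi_{k+1}=\lambda_k+(1-\lambda_k)(1-r_k\nu_i/2)\xi_k.$$
Put $r_k=1$ outside the windows. On $\mathcal W_n$, compare the choices
$$r_k=1\qquad\text{and}\qquad r_k=1+4^i\alpha_n\min\{k-n+L,\ n-k\}.$$
All products of the linear coefficients over the window are at least $1/2$. Hence $\xi_k\ge c$ on its second half, with $c=c(\Lambda)>0$. Subtracting the two recursions shows that the two values of $\xi_n$ differ by at least $c\,4^i\alpha_nL$.

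One choice therefore produces a step of norm at least $c\,2^i\alpha_k$ in the window. Making that choice for each $i$ violates (1.4), although $|r_k-r_{k-1}|\le\Delta_k$ for all $k$.

**Remark 3.2** For every choice of $\{\lambda_n\}$ and $\{\alpha_n\}$ allowed in [1, Theorem 3.1], the example of Theorem 3.2 satisfies all hypotheses of that theorem except (iv). The example is infinite-dimensional, and we have not determined the bounded term in $\sigma(h)=\log_2(1/h)+O(1)$.

## References

1. Ceng, LC, Latif, A, Ansari, QH, Yao, JC: Hybrid extragradient method for hierarchical variational inequalities. Fixed Point Theory Appl. **2014**, 222 (2014)
2. Sabach, S, Shtern, S: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
3. Lieder, F: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
4. Cheval, H: Rates of asymptotic regularity of the Tikhonov–Mann iteration for families of mappings. arXiv:2304.11366
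5. Cheval, H, Leuştean, L: Linear rates of asymptotic regularity for Halpern-type iterations. arXiv:2303.05406
6. Aoyama, K, Kimura, Y: Strong convergence theorems for strongly nonexpansive sequences. Appl. Math. Comput. **217**, 7537–7545 (2011)
7. Dinis, B, Pinto, P: Effective metastability for a method of alternating resolvents. arXiv:2101.12675
8. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. Preprint, arXiv:2612.09454
9. Golay, MJE: Complementary series. IRE Trans. Inf. Theory **7**, 82–87 (1961)
10. Rudin, W: Some theorems on Fourier coefficients. Proc. Am. Math. Soc. **10**, 855–859 (1959)
11. Willems, JC: Dissipative dynamical systems. Part I: General theory. Arch. Ration. Mech. Anal. **45**, 321–351 (1972)
12. Cominetti, R, Soto, JA, Vaisman, J: On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Isr. J. Math. **199**, 757–772 (2014)
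13. Kobayashi, Y: Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Jpn. **27**, 640–665 (1975)
14. Widman, KO: Hölder continuity of solutions of elliptic systems. Manuscr. Math. **5**, 299–308 (1971)
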